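# Reduction Axioms and Interpolation for Input/Output Logics on Subordination Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subordination algebras represent the output operators of input/output logic as modal operators. We determine, over classical propositional logic, when the effect of adding a new norm can be expressed in this modal language. There are continuum many input/output logics whose models are subordination algebras. Those with modal reduction axioms are exactly six exceptional logics and the logics of finite sets of finite oriented trees, and it is decidable whether a finite set of rules defines one of them. Within the same family we prove an analogue of Maksimova's theorem: exactly eight logics, seven of them consistent, have Maehara interpolation. The same eight are the logics with a deduction theorem, with quantifier-free reduction axioms, with amalgamation, and with a model completion. For arbitrary closure rules over classical logic, we show that only finitely many logics have Maehara interpolation or quantifier-free reduction axioms.

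## 1 Introduction

Input/output logic was introduced by Makinson and van der Torre [20] as a theory of conditional norms. A normative code is a set of pairs $(a,x)$, read "given $a$, it ought to be that $x$", and its content is its closure under a chosen set of rules. De Domenico, Farjami, Manoorkar, Palmigiano, Panettiere and Wang [13] modelled closed codes on subordination algebras and their generalizations. The output operator then becomes a modality $\Diamond$ with an adjoint $\blacksquare$, and familiar closure rules become modal inequalities. This correspondence has since been extended to permissions and to infinite classes of axioms [14, 15].

That theory describes a fixed code. The conclusions of [13] propose bringing changes of the code into the object language, in the manner of dynamic logic. The simplest change is *promulgation*: add a norm and close again. Dynamic logics normally treat such an operation through *reduction axioms*, which express the new modalities in terms of the old ones. Here their existence depends on the closure rules, since one new norm may set off a long chain of rule applications. A related question is whether a code can be developed in modules, each acting on the others only through norms in their shared vocabulary. This is interpolation in Maehara's form.

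In this paper, we answer both questions, over classical logic, for all logics whose models are subordination algebras. We call these logics *basic*. There are continuum many, and each is determined by a class of finite directed graphs. Our results are the following.

- **Modal reduction axioms** (Theorems 5.6 and 5.7). A basic logic has them if and only if it is one of six exceptional logics or the logic of a finite set of finite oriented trees. This is decidable from a finite set of rules.
- **Interpolation** (Theorem 4.4). Exactly eight basic logics have Maehara interpolation. For basic logics, it is equivalent to each of the deduction theorem, quantifier-free reduction axioms, amalgamation, and the existence of a model completion.
- **Arbitrary rules** (Theorem 3.3). Every logic with Maehara interpolation or quantifier-free reduction axioms, basic or not, is axiomatized by rules in four variables. Hence there are only finitely many.

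Earlier results concern individual systems. The pair elimination rules of Ciabattoni and Rozplokhas [9] amount to deduction theorems for two of our eight logics. For the weakest basic logic, promulgation is a deletion of arrows, whose reduction axioms are familiar from [2, 18]. Amalgamation and model completion for contact algebras are studied in [16, 4]. The model for our second result is Maksimova's classification of the superintuitionistic logics with interpolation [21]; see [17] for a recent classification of Maehara interpolation. We also use ideas from algebraic logic: the links between deduction theorems, interpolation and extension properties [5, 11], and Day's reduction of congruence extension to principal congruences [12]. Passing to finite quotients of frames is standard in logics of contact [1].

**Structure of the paper.** Section 2 fixes the logics, the properties under study, and the frame semantics. Section 3 treats arbitrary rules. Section 4 classifies the basic logics with interpolation, and Section 5 those with modal reduction axioms. Section 6 applies the results to dynamic deontic logic and to norm contraction. Section 7 concludes.

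## 2 Preliminaries

### 2.1 Input/output logics and their algebras

Formulas are those of classical propositional logic, with $\top$ and $\bot$. Boolean algebras are nontrivial. A *norm* is a pair of formulas. A *rule* has finitely many norms as premises and one norm as conclusion.

For a set $\Gamma$ of rules, a *$\Gamma$-algebra* is a Boolean algebra with a binary relation $\prec$ that satisfies each rule, read as a universal Horn sentence. We write $N\vdash n$ if every assignment in a $\Gamma$-algebra that makes the norms in $N$ true makes $n$ true. We call $\Gamma$ a *logic*, and identify sets of rules that have the same algebras. The following rules will be used.

| Name | Rule | Name | Rule |
|---|---|---|---|
| $(\bot)$ | $\bot\prec\bot$ | $(\top)$ | $\top\prec\top$ |
| (SI) | $a\prec x\Rightarrow a\wedge b\prec x$ | (WO) | $a\prec x\Rightarrow a\prec x\vee y$ |
| (AND) | $a\prec x,\ a\prec y\Rightarrow a\prec x\wedge y$ | (OR) | $a\prec x,\ b\prec x\Rightarrow a\vee b\prec x$ |
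| (CT) | $a\prec b,\ a\wedge b\prec c\Rightarrow a\prec c$ | (T) | $a\prec b,\ b\prec c\Rightarrow a\prec c$ |
| (S6) | $a\prec b\Rightarrow\neg b\prec\neg a$ | (WD) | $a\prec b\Rightarrow\top\prec a\to b$ |
| (ID) | $a\prec a$ | | |

A logic is *basic* if it derives the first six rules, that is, if all its algebras are subordination algebras.

For $N\subseteq A^2$, let $Cn_A(N)$ be the least relation on $A$ that contains $N$ and satisfies $\Gamma$. We use three facts.

- **(C1)** A homomorphism $h:A\to C$ maps $Cn_A(N)$ into $Cn_C(h[N])$, because preimages of closed relations are closed.
- **(C2)** If $A$ is a finite subalgebra of $C$ and $N\subseteq A^2$, then $Cn_C(N)\cap A^2=Cn_A(N)$. This follows from (C1), since $A$ is a retract of $C$.
- **(C3)** $Cn_C(N)$ is the union of the sets $Cn_A(N\cap A^2)$ over the finite subalgebras $A$ of $C$.

In particular, a logic is determined by its finite algebras. For finite $\Gamma$ and $N$, one decides $N\vdash n$ by computing a closure in a finite free algebra. So equality of finitely axiomatized logics is decidable.

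### 2.2 Norm change and interpolation

For a $\Gamma$-algebra $\mathbb S=(A,\prec)$ and $p,q\in A$, the *promulgation* of $(p,q)$ yields
$$\mathbb S+(p,q):=\big(A,\ Cn_A({\prec}\cup\{(p,q)\})\big).$$

**Definition 2.1.** A logic $\Gamma$ has:

1. *quantifier-free reduction axioms* if there is a quantifier-free formula $\rho(p,q,a,x)$ such that, for every $\Gamma$-algebra $\mathbb S$, we have $a\prec x$ in $\mathbb S+(p,q)$ iff $\mathbb S\models\rho(p,q,a,x)$;
2. the *deduction theorem* if $\rho$ can be taken to be a conjunction of formulas $s\prec t$;
3. *(Maehara) interpolation* if, whenever $N_1\cup N_2\vdash n$ with $N_1,N_2$ finite, there is a finite $N_0$, using only variables that occur both in $N_1$ and in $N_2\cup\{n\}$, such that $N_1$ derives every member of $N_0$ and $N_0\cup N_2\vdash n$;
4. *amalgamation* if any two embeddings of a $\Gamma$-algebra into $\Gamma$-algebras can be completed to a commuting square of embeddings of $\Gamma$-algebras. Embeddings preserve and reflect $\prec$.

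Let $A$ have Stone space $X$. The subordination relations on $A$ correspond, reversing inclusion, to the closed relations $R\subseteq X^2$, with $a\prec b$ iff $R[a]\subseteq b$ [8, 3]. The canonical extension of $A$ is $\mathcal P(X)$, and the operators of [13] become
$$\Diamond U=R[U],\qquad \blacksquare U=\{x\mid R[x]\subseteq U\},\qquad \blacklozenge U:=\neg\blacksquare\neg U=R^{-1}[U].$$

*Static terms* are built from variables by the Boolean connectives, $\Diamond$ and $\blacklozenge$. As in [13], variables range over $A$ and terms take values in $\mathcal P(X)$. *Dynamic terms* may also contain operators $[p,q]$, where $p,q$ are Boolean terms. The value of $[p,q]\psi$ in $\mathbb S$ is the value of $\psi$ in $\mathbb S+(p,q)$.

**Definition 2.2.** A basic logic $\Gamma$ has *modal reduction axioms* if every dynamic term is equivalent, on all $\Gamma$-algebras, to a static term.

### 2.3 Frames

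A *frame* is a binary relation $R$ on a nonempty finite set $X$. Its pairs are *edges*, and an edge is *proper* if it is not a loop. The *image* of $R$ under any map $h:X\to Y$ is $hR=\{(hx,hy)\mid xRy\}$. The map $h$ is a *homomorphism* from $R$ to $S$ if $hR\subseteq S$. A *box* is a set of the form $U\times W$. Thus $a\prec b$ holds iff $R$ avoids the box $a\times\neg b$.

For a basic logic $\Gamma$, let $\mathcal C=\mathcal C(\Gamma)$ be the class of frames whose algebra satisfies $\Gamma$. This class determines $\Gamma$.

**Lemma 2.3.** *A class of frames is of the form $\mathcal C(\Gamma)$ iff it contains the edgeless frames and is closed under images and under unions of frames on the same set.*

*Proof.* Edgeless frames correspond to total relations $\prec$, images to preimages of $\prec$ under Boolean homomorphisms, and unions to intersections. So $\mathcal C(\Gamma)$ has these properties.

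Conversely, let $\mathcal C$ have them, and let $R\notin\mathcal C$ be a frame on $X$. Choose an edge $(u,v)$ of $R$ outside the largest subframe of $R$ that belongs to $\mathcal C$. Take satisfiable, pairwise incompatible and jointly exhaustive formulas $\chi_x$ for $x\in X$. Consider the rule with premises $(\chi_x,\neg\chi_y)$ for $(x,y)\notin R$ and conclusion $(\chi_u,\neg\chi_v)$.

A valuation on a frame $S$ determines a map $h$ into $X$. The premises say that $hS\subseteq R$, and the conclusion says that $(u,v)\notin hS$. So the rule holds throughout $\mathcal C$ and fails in $R$. $\square$

Adding or removing isolated points therefore does not affect membership in $\mathcal C$. We write $R^\circ$ for the largest subframe of $R$ in $\mathcal C$. Promulgating $(p,q)$ replaces $R$ by $(R\setminus(p\times\neg q))^\circ$.

A set $\mathcal H$ of frames *supports* an edge of a relation $R$ if that edge is the image of an edge of some $H\in\mathcal H$ under a homomorphism $H\to R$. By Lemma 2.3, the frames all of whose edges are supported by $\mathcal H$ are the frames of a basic logic, denoted $\mathrm{Log}\,\mathcal H$.

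Directed cycles of distinct prime lengths have no homomorphisms between them. Hence different sets of such cycles give different logics, and there are continuum many basic logics.

A *tree* is a frame obtained by orienting each edge of a finite undirected tree. Distances in frames ignore the direction of edges.

### 2.4 Eight logics

For $i\le 7$, let $L_i=\mathrm{Log}\{G_i\}$, where $G_i$ is the frame on $\{0,1\}$ shown below, and let $L_8=\mathrm{Log}\,\varnothing$. In $G_7$, the symbols $0$ and $1$ name the same point.

| Logic | $G_i$ | Condition on each edge $(x,y)$ | Rules added to the first six |
|---|---|---|---|
| $L_1$ | $\{01\}$ | none | none |
| $L_2$ | $\{01,00\}$ | $xRx$ | (CT) |
| $L_3$ | $\{01,11\}$ | $yRy$ | (WD) |
| $L_4$ | $\{01,00,11\}$ | $xRx$ and $yRy$ | (CT), (WD) |
| $L_5$ | $\{01,10\}$ | $yRx$ | (S6) |
| $L_6$ | $\{0,1\}^2$ | $xRx$, $yRy$ and $yRx$ | (S6), (CT) |
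| $L_7$ | one loop | $x=y$ | (ID) |
| $L_8$ | | there are no edges | $\top\prec\bot$ |

Each frame condition directly implies the listed rules. For the converse, take $a=\{x\}$, $b=\neg a$, $c=\varnothing$ in (CT); take $a=\{y\}$, $b=\neg a$ in (WD); take $a=\{y\}$, $b=\neg\{x\}$ in (S6); and take $a=\{x\}$ in (ID).

The logics $L_1$ and $L_2$ are basic output and basic reusable output [20] with $(\bot)$ added, as in [6]. The logic $L_8$ is inconsistent. For $i\le7$, the table gives:

**(★)** If all edges of $R$ are supported by $\{G_i\}$ and $xRy$, then $0\mapsto x$, $1\mapsto y$ is a homomorphism $G_i\to R$.

**Lemma 2.4.** *If no frame in $\mathcal C(\Gamma)$ has a proper edge, then $\Gamma$ is $L_7$ or $L_8$. Otherwise $\mathcal C(\Gamma)$ contains every complete frame $X^2$.*

*Proof.* Every frame with an edge has the single loop as an image, which gives the first claim. A frame with a proper edge has, for any $x,y\in X$, an image on $\{x,y\}$ containing $(x,y)$. The union of these images is $X^2$. $\square$

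## 3 Arbitrary closure rules

In this section, $\Gamma$ is any logic. Not even (SI) or (WO) is assumed.

**Definition 3.1.** $\Gamma$ has the *extension property* if, for every finite $\Gamma$-algebra $(C,\prec)$, every subalgebra $A$ of $C$ and all $p,q\in A$,
$$Cn_C({\prec}\cup\{(p,q)\})\cap A^2=Cn_A\big(({\prec}\cap A^2)\cup\{(p,q)\}\big).$$

**Lemma 3.2.** *The extension property is equivalent to the existence of quantifier-free reduction axioms, and it follows from interpolation.*

*Proof.* A quantifier-free formula has the same truth value in a structure and in a substructure. So reduction axioms give the extension property.

Conversely, assume the extension property. On finite algebras, whether $a\prec x$ holds after promulgating $(p,q)$ then depends only on the substructure generated by $p,q,a,x$. Up to isomorphism there are finitely many such substructures, and a disjunction of their diagrams gives $\rho$. By (C3), $\rho$ works for all algebras.

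Now assume interpolation. Let $A=\mathcal P(X)\subseteq C=\mathcal P(Z)$ be given by a surjection $g:Z\to X$. Choose disjoint finite sets $P,Q$ of variables, injections $s:X\to2^Q$ and $t:Z\to2^P$, and a left inverse $r$ of $s$. The injection $s'(z)=(tz,sgz)$ has a left inverse $r':2^P\times2^Q\to Z$ with $gr'(u,v)=rv$: outside the image of $s'$, choose any point over $rv$.

Write $F(Q)$ for the free Boolean algebra on $Q$. Taking preimages under $r'$ and $s'$ gives homomorphisms
$$i:C\to F(P\cup Q),\qquad \varepsilon:F(P\cup Q)\to C$$
with $\varepsilon i=\mathrm{id}$, $i[A]\subseteq F(Q)$ and $\varepsilon[F(Q)]\subseteq A$.

Let $(a,x)\in Cn_C({\prec}\cup\{(p,q)\})\cap A^2$. By (C1), $i[{\prec}]\cup\{(ip,iq)\}\vdash(ia,ix)$. Take an interpolant $N_0$ in the variables $Q$, with $N_1=i[{\prec}]$. Then $\varepsilon[N_0]\subseteq{\prec}\cap A^2$. Evaluating $N_0\cup\{(ip,iq)\}\vdash(ia,ix)$ by $\varepsilon$ puts $(a,x)$ in the right-hand side of Definition 3.1. The other inclusion always holds. $\square$

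**Theorem 3.3.** *Every logic with interpolation or with quantifier-free reduction axioms is axiomatized by rules in four variables. Hence only finitely many logics have either property, and each property is decidable for finite sets of rules.*

*Proof.* By Lemma 3.2, $\Gamma$ has the extension property. Let $Cn'$ be closure under the four-variable rules derivable from $\Gamma$. Clearly $Cn'_C(N)\subseteq Cn_C(N)$. An algebra generated by four elements is a retract of the free algebra on four generators, so $Cn$ and $Cn'$ agree on it by (C1).

We show that $Cn_C(N)\subseteq Cn'_C(N)$ for every finite $C$, by induction on $|N|$. Let $(a,x)\in Cn_C(N)$.

If $N=\varnothing$, let $A$ be generated by $a,x$. By (C2), $(a,x)\in Cn_A(\varnothing)=Cn'_A(\varnothing)\subseteq Cn'_C(\varnothing)$.

Otherwise write $N=M\cup\{(p,q)\}$ with $M$ smaller, and put ${\prec}=Cn_C(M)=Cn'_C(M)$. Let $A$ be generated by $p,q,a,x$. The extension property gives
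$$(a,x)\in Cn_A\big(({\prec}\cap A^2)\cup\{(p,q)\}\big)=Cn'_A\big(({\prec}\cap A^2)\cup\{(p,q)\}\big)\subseteq Cn'_C(N).$$

Up to classical equivalence there are finitely many rules in four variables. So each property is shared by a finite list of finitely axiomatized logics, and it is decided by comparison with that list. $\square$

This argument shows that decision procedures exist, without exhibiting the lists.

**Example 3.4.** The theorem also concerns logics that are not basic. Consider simple-minded output, with rules $(\top)$, (SI), (WO) and (AND). Its closed relations on a finite algebra correspond to monotone maps $\Diamond$, with $a\prec x$ iff $\Diamond a\le x$. The largest monotone map below $\Diamond$ that sends $p$ below $q$ has value $q\wedge\Diamond a$ if $a\le p$, and $\Diamond a$ otherwise. So "$a\prec x$, or $a\le p$ and $a\prec q\to x$" is a quantifier-free reduction axiom.

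## 4 Interpolation and amalgamation for basic logics

For basic logics we can give the list explicitly.

**Lemma 4.1.** *Each $L_i$ has the deduction theorem, interpolation and amalgamation.*

*Proof.* For $L_8$ the first two properties are trivial, and the third is amalgamation of Boolean algebras. Let $i\le7$ and $G=G_i$.

*Deduction theorem.* By (★), an edge $(u,v)$ survives the promulgation of $(p,q)$ iff the image of $G$ under $0\mapsto u$, $1\mapsto v$ avoids $p\times\neg q$. This depends only on which of $u,v$ lie in $p$ and in $q$. So the new relation is
$$R'=R\cap\bigcup_j(s_j\times t_j)\tag{1}$$
for finitely many fixed Boolean terms $s_j,t_j$ in $p,q$. Hence $a\prec x$ holds afterwards iff $a\wedge s_j\prec t_j\to x$ held before, for all $j$. This extends to infinite algebras by (C3).

*Interpolation.* By (★), $N\nvdash(a,x)$ iff some valuation on $G$ satisfies $N$, makes $a$ true at $0$, and makes $x$ false at $1$. Let $Q$ be the set of shared variables. Let $N_0$ consist of all consequences of $N_1$ in $Q$, of which there are finitely many up to equivalence.

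Suppose $N_0\cup N_2\nvdash n$, witnessed by a valuation $v$ on $G$. Let $\chi_0,\chi_1$ be the conjunctions of the $Q$-literals true at $0$ and at $1$. The norm $(\chi_0,\neg\chi_1)$ fails under $v$, so it does not follow from $N_1$. Hence some valuation $w$ on $G$ satisfies $N_1$ and agrees with $v$ on $Q$. Using $w$ on the variables of $N_1$ and $v$ on the others shows that $N_1\cup N_2\nvdash n$.

*Amalgamation.* Two embeddings of a finite algebra into finite algebras correspond to frames $B$ on $Y$ and $C$ on $Z$, with surjections $f:Y\to X$ and $g:Z\to X$ such that $fB=gC$. On the fibre product $Y\times_XZ$, let $D$ consist of all pairs whose projections are edges of $B$ and of $C$. It satisfies the frame condition of $L_i$. Since $fB=gC$, it projects onto $B$ and onto $C$. So finite algebras amalgamate. The general case follows by compactness, since finitely generated Boolean algebras are finite. $\square$

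**Lemma 4.2.** *Let $\Gamma$ be basic and $B,C\in\mathcal C$.*

1. *Suppose $\Gamma$ has the extension property. If $g$ is a surjection with $B\subseteq gC$, then $gD=B$ for some $D\in\mathcal C$ with $D\subseteq C$.*
2. *Suppose $\Gamma$ has amalgamation. If $f,g$ are surjections onto the same set with $fB=gC$, then some $D\in\mathcal C$ on their fibre product projects onto $B$ and onto $C$.*

*Proof.* (1) In terms of frames, the extension property says that $g\big((C\setminus g^{-1}\beta)^\circ\big)=(gC\setminus\beta)^\circ$ for every box $\beta$. Apply this to the edges of $gC\setminus B$, one at a time. At each stage the image still contains $B$, because $B\in\mathcal C$.

(2) In an amalgam, take the finite subalgebra generated by the two given algebras. Its frame maps onto $B$ and onto $C$, compatibly with $f$ and $g$. Let $D$ be its image in the fibre product. $\square$

**Lemma 4.3.** *A basic logic with the extension property or with amalgamation is one of $L_1,\dots,L_8$.*

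*Proof.* By Lemma 2.4, we may assume that $\mathcal C$ contains all complete frames. Fix distinct points $0,1$. Call a frame $S$ *admissible* if $01\in S$ and $S\sqcup\ell\in\mathcal C$, where $\ell$ is a new point carrying a loop. Every member of $\mathcal C$ containing $01$ is admissible.

*Claim. If $S_1,S_2$ are admissible frames on $X$, then $S_1\cap S_2$ contains an admissible frame.*

Put $M=(X^2\setminus\{01\})^\circ$. It contains $\{x,y\}^2$ whenever $\{x,y\}\ne\{0,1\}$, so it contains every pair other than $01$ and $10$.

Suppose $10\notin M$. Then no member of $\mathcal C$ on $X$ contains $10$ without $01$. Exchanging $0$ and $1$, none contains $01$ without $10$. Sending $\ell$ to $0$ shows that $S_i\cup\{00\}\in\mathcal C$, so $10\in S_i$.

In either case $S_i\cup M=X^2$. The disjoint union $C_i=S_i\sqcup M$ belongs to $\mathcal C$, since $\ell$ can be sent to a loop of $M$. It maps onto $X^2$ by identifying the two copies of $X$.

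- Assume the extension property. Apply Lemma 4.2(1) to $B=S_1\sqcup\ell$ and $C=C_2\sqcup\ell$. Let $S$ be the part of the resulting frame $D$ that lies in the copy of $S_2$. Then $S\subseteq S_1\cap S_2$. Also $01\in S$, since $01\notin M$.
- Assume amalgamation. Apply Lemma 4.2(2) to $C_1$ and $C_2$. The fibre product consists of four copies of $X$, and $D$ has no edges between different copies. Let $S$ be the part of $D$ on the copy lying over both $S_1$ and $S_2$. Then $S\subseteq S_1\cap S_2$. The edge $01$ of $S_1$ lifts to an edge of $D$. Its other projection cannot lie in $M$, so $01\in S$.

In both cases, no edge of $D$ joins the copy carrying $S$ to another point. Collapsing all other points to $\ell$, and adding the loop at $\ell$, shows that $S$ is admissible. This proves the claim.

Apply the claim to two copies of an admissible frame that share only the points $0,1$. We obtain an admissible frame on $\{0,1\}$. Let $G$ be a minimal such frame. By the claim, every admissible frame contains $G$.

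Therefore $\{G\}$ supports every proper edge of every member of $\mathcal C$, and it also supports every loop. If $10\in G$, then exchanging $0$ and $1$ gives another admissible frame, so $G$ is invariant under the exchange. Hence $G$ is one of $G_1,\dots,G_6$.

It remains to show that $G\in\mathcal C$, for then $\Gamma=\mathrm{Log}\{G\}$. If $G$ has a loop, send $\ell$ to it. Otherwise $G$ is $G_1$ or $G_5$. Map $G\sqcup\ell$ onto $\{aa,bb\}$ by sending $G$ to $a$ and $\ell$ to $b$.

- With the extension property, Lemma 4.2(1) for $B=\{aa\}$ gives a nonempty subframe of $G$ in $\mathcal C$. It has a proper edge, so it contains a copy of $G$, and hence equals $G$.
- With amalgamation, combine this map with the one sending $G$ to $b$ and $\ell$ to $a$. The frame given by Lemma 4.2(2) is $G\sqcup G$, which has $G$ as an image. $\square$

**Theorem 4.4.** *For a basic logic $\Gamma$, the following are equivalent:*

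1. *$\Gamma$ is one of $L_1,\dots,L_8$;*
2. *$\Gamma$ has the deduction theorem;*
3. *$\Gamma$ has quantifier-free reduction axioms;*
4. *$\Gamma$ has interpolation;*
5. *$\Gamma$ has amalgamation;*
6. *the theory of $\Gamma$-algebras has a model completion.*

*Proof.* By Lemma 4.1, (1) implies (2), (4) and (5). Trivially (2) implies (3), and (4) implies (3) by Lemma 3.2. By Lemmas 3.2 and 4.3, each of (3) and (5) implies (1). Finally, a universal theory in a finite language whose finitely generated models are finite has a model completion iff its models have amalgamation [23, 19]. So (5) and (6) are equivalent. $\square$

## 5 Modal reduction axioms

Nested modalities can inspect more than the two ends of an edge. We show that, in addition to the eight logics, they handle exactly the logics of finite sets of trees.

### 5.1 Constructing reduction axioms

We first describe closure on infinite algebras.

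**Lemma 5.1.** *Let $\Gamma=\mathrm{Log}\,\mathcal H$ with $\mathcal H$ finite, and let $R$ be a closed relation on a Stone space $X$. The edges of $R$ supported by $\mathcal H$ form the largest closed subrelation of $R$ whose algebra satisfies $\Gamma$.*

*Proof.* The homomorphisms from $H\in\mathcal H$ to $R$ form a closed subset of a finite power of $X$. So the supported edges form a closed relation. All its finite images belong to $\mathcal C$, so its algebra satisfies $\Gamma$.

Let $S\subseteq R$ be closed, suppose its algebra satisfies $\Gamma$, and let $xSy$. Consider a continuous surjection $\pi$ from $X$ onto a finite set. Since $\pi S\in\mathcal C$, there are $H\in\mathcal H$, an edge $(u,v)$ of $H$, and a map $f$ from $H$ to $X$ such that $\pi f$ is a homomorphism $H\to\pi S$ sending $(u,v)$ to $(\pi x,\pi y)$.

For fixed $(H,u,v)$, these maps $f$ form a closed set, which shrinks when $\pi$ is refined. There are finitely many triples, so one of them works for every $\pi$. By compactness, a single $f$ works for every $\pi$. Since $S$ is closed, $f$ is a homomorphism $H\to S$ sending $(u,v)$ to $(x,y)$. $\square$

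**Proposition 5.2.** *Each $L_i$, and each logic $\mathrm{Log}\,\mathcal H$ with $\mathcal H$ a finite set of trees, has modal reduction axioms.*

*Proof.* Let $R$ be dual to a $\Gamma$-algebra, and put $R_1=R\setminus(p\times\neg q)$. By Lemma 5.1, promulgation replaces $R$ by the set $R'$ of supported edges of $R_1$. We show that equation (1) holds, for fixed static terms $s_j,t_j$ in $p,q$.

For $L_1,\dots,L_7$ this follows from (★), as in Lemma 4.1. The logic $L_8$ is the case $\mathcal H=\varnothing$.

For trees, note that $R_1=R\cap((\neg p\times\top)\cup(\top\times q))$. So its two diamonds are static:
$$\Diamond_1U=\Diamond(\neg p\wedge U)\vee(q\wedge\Diamond U),\qquad \blacklozenge_1U=(\neg p\wedge\blacklozenge U)\vee\blacklozenge(q\wedge U).$$
For a tree $H$ with root $u$, let $H_v$ be the component of a neighbour $v$ after $u$ is removed. Define
$$\tau(H,u)=\bigwedge_{(u,v)\in H}\blacklozenge_1\tau(H_v,v)\ \wedge\bigwedge_{(v,u)\in H}\Diamond_1\tau(H_v,v).$$
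By induction, $\tau(H,u)$ holds at $x$ iff some homomorphism $H\to R_1$ sends $u$ to $x$.

Removing an edge $(u,v)$ from $H$ leaves two trees, rooted at $u$ and at $v$. An edge $(x,y)$ of $R_1$ is the image of $(u,v)$ under a homomorphism iff the terms of these two trees hold at $x$ and at $y$ respectively. This proves (1).

Equation (1) gives the reduction axioms
$$[p,q]\Diamond\psi=\bigvee_j\big(t_j\wedge\Diamond(s_j\wedge[p,q]\psi)\big),\qquad [p,q]\blacklozenge\psi=\bigvee_j\big(s_j\wedge\blacklozenge(t_j\wedge[p,q]\psi)\big).$$
The operator $[p,q]$ also commutes with the Boolean connectives and fixes variables. So dynamic operators can be eliminated, innermost first. $\square$

### 5.2 The converse

Throughout this subsection, $\Gamma$ is a basic logic with modal reduction axioms, and some member of $\mathcal C$ has a proper edge. Fix a static term $t$ equivalent to
$$[p_1,q_1][p_2,q_2][p_3,q_3]\Diamond a,$$
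and let $d\ge1$ bound its modal depth.

A homomorphism $g:C\to B$ *lifts at* $z$ if every edge of $B$ leaving or entering $gz$ is the image of an edge of $C$ leaving or entering $z$, respectively.

**Lemma 5.3.** *Let $B,C\in\mathcal C$, and let $g:C\to B$ lift at every point at distance less than $d$ from $z$. Let $\beta$ be a union of at most three boxes on $B$, and put*
$$B'=(B\setminus\beta)^\circ,\qquad C'=(C\setminus g^{-1}\beta)^\circ.$$
*If $(x,gz)\in B'$, then $(z',z)\in C'$ for some $z'$ with $gz'=x$.*

*Proof.* Choose a valuation on $B$ with $\beta=\bigcup_i(p_i\times\neg q_i)$ and $a=\{x\}$, and pull it back along $g$. The three promulgations turn $B$ into $B'$ and $C$ into $C'$. So $t$ holds at $gz$.

By the usual bisimulation induction, a static term of depth at most $k$ has the same truth value at $w$ and at $gw$ whenever $w$ is within distance $d-k$ of $z$. Hence $t$ holds at $z$, which is the assertion. $\square$

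We want to apply this lemma to an unravelling of a frame. An unravelling need not belong to $\mathcal C$. We therefore add auxiliary points to put it in $\mathcal C$, and then remove their edges by promulgation.

A *type* is a frame $G$ on $\{0,1\}$ that some member of $\mathcal C$ induces on the two ends of a proper edge, that edge being named $01$. Collapsing all other points to one point $*$ gives a frame $G^+\in\mathcal C$ on $\{0,1,*\}$ that induces $G$ on $\{0,1\}$.

For any frame $H$, let $G^+[H]$ be the union, over the edges $(x,y)$ of $H$, of the images of $G^+$ under
$$0\mapsto x,\qquad 1\mapsto y,\qquad *\mapsto *_{xy}.$$
Here each $*_{xy}$ is a new point. Then $G^+[H]\in\mathcal C$. Let $G[H]$ be its restriction to the old points. We have $H\subseteq G[H]$. Moreover, $G[H]$ is obtained from $G^+[H]$ by deleting two boxes: the pairs starting at new points and the pairs ending at new points.

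A homomorphism $h:H\to S$ extends to $G^+[H]\to G^+[S]$ by $*_{xy}\mapsto *_{hx\,hy}$. The extension lifts at every new point, and at every old point where $h$ lifts. Distances between old points are no shorter in $G^+[H]$ than in $H$.

**Lemma 5.4.** *Let $G$ be a type, and let $(x,y)$ be a proper edge of $S\in\mathcal C$. Then there are a rooted tree $H$ of height at most $d$, with root $z$, a homomorphism $h:H\to S$ with $hz=y$, and a frame $D\in\mathcal C$ with $D\subseteq G[H]$, such that $D$ has an edge $(z',z)$ with $hz'=x$. If $(y,x)\notin S$, we can also arrange that $(z,z')\notin D$.*

*Proof.* Let $H$ be the unravelling of $S$ at $y$ to depth $d$. The root lies over $y$. Each node of depth less than $d$ lying over a point $w$ has one child for each edge leaving $w$ and one for each edge entering $w$, with the corresponding orientation. The projection $h$ lifts at all nodes of depth less than $d$.

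Apply Lemma 5.3 to $G^+[H]\to G^+[S]$. Let $\beta$ consist of the two boxes that remove the edges at new points, together with $\{y\}\times\{x\}$ if $(y,x)\notin S$. Since $S\in\mathcal C$ and $S$ avoids $\beta$, we have $(x,y)\in S\subseteq B'$. Take $D=C'$. $\square$

**Lemma 5.5.** *Suppose neither (CT) nor (WD) holds in $\Gamma$. Then $G_5$ is a type if (S6) holds, and $G_1$ is a type otherwise.*

*Proof.* We first find a loopless type. Let $F=\{00,01,10\}$.

Since (WD) fails, some member of $\mathcal C$ has an edge whose target has no loop. Sending this target to $1$ and all other points to $0$ gives a subframe of $F$ in $\mathcal C$ that contains $01$. The failure of (CT) likewise gives one that contains $10$. Adding the loop $00$, we get $F\in\mathcal C$.

Let $B=\{x,y\}^2$, with $x\ne y$. Let $C$ be the frame on $\{x,y\}\times\{0,1\}$ that has an edge from $(w,i)$ to $(w',j)$ iff $ij\in F$. It is a union of images of $F$ and the complete frame on $\{x,y\}\times\{0\}$, so $C\in\mathcal C$. The projection $C\to B$ lifts everywhere.

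Apply Lemma 5.3 with $\beta=\{yy\}$ and $z=(x,1)$. The frame $B\setminus\beta$ is a copy of $F$, so $(y,x)\in B'$. Hence $C'$ has an edge $(z',z)$ with $z'$ over $y$. The point $z$ has no loop in $C$, and all loops over $y$ have been deleted. So $G_1$ or $G_5$ is a type.

If (S6) holds, this type must be $G_5$. Suppose (S6) fails and $G_5$ is a type. Apply Lemma 5.4, with $G=G_5$, to an edge whose reverse is absent. The frame $D\subseteq G_5[H]$ has no loops, and it contains $(z',z)$ but not $(z,z')$. So $G_1$ is a type. $\square$

### 5.3 Classification and decidability

**Theorem 5.6.** *A basic logic has modal reduction axioms iff it is one of $L_2,\dots,L_7$ or is $\mathrm{Log}\,\mathcal H$ for a finite set $\mathcal H$ of trees.*

*Proof.* One direction is Proposition 5.2. For the other, $L_8=\mathrm{Log}\,\varnothing$, so by Lemma 2.4 we may adopt the assumptions of Section 5.2. Note that if $\Gamma$ derives the rules of $L_i$ and $G_i\in\mathcal C$, then $\Gamma=L_i$.

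*Case 1: exactly one of (CT) and (WD) holds.* Suppose it is (CT). Some member of $\mathcal C$ has an edge whose target $v$ has no loop. By (CT), no edge leaves $v$. Sending $v$ to $1$ and all other points to $0$ gives a subframe of $G_2$ containing $01$. By (CT) it equals $G_2$, so $\Gamma=L_2$. Reversing the edges in this argument gives $\Gamma=L_3$ when only (WD) holds.

*Case 2: both hold.* If (S6) holds too, then $\Gamma=L_6$, because $G_6$ is complete. Otherwise an edge without a reverse shows that $G_4$ is a type. Lemma 5.4 gives $D\subseteq G_4[H]$ containing a proper edge, which must be an edge of $H$. Cut $H$ at this edge, and collapse the part containing its source to $0$ and the other part to $1$. The image of $D$ is a subframe of $G_4$ containing $01$. By (CT) and (WD) it equals $G_4$, so $\Gamma=L_4$.

*Case 3: neither holds, and (S6) holds.* By Lemmas 5.5 and 5.4, some nonempty $D\in\mathcal C$ is contained in $G_5[H]$ for a tree $H$. A two-colouring of $H$ maps $D$ onto a nonempty symmetric subframe of $G_5$. So $G_5\in\mathcal C$ and $\Gamma=L_5$.

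*Case 4: none of the three rules holds.* By Lemma 5.5, $G_1$ is a type. Let $e$ be a proper edge of $S\in\mathcal C$. Since $G_1[H]=H$, Lemma 5.4 gives $D\in\mathcal C$ with $D\subseteq H$, a homomorphism $D\to S$, and an edge $\tilde e$ of $D$ at the root that lies over $e$.

Let $D_0$ be the connected component of $\tilde e$ in $D$. The inclusion $G_1^+[D_0]\to G_1^+[D]$ lifts everywhere. Apply Lemma 5.3 at each point of $D_0$, deleting the edges at new points. Here $B'=D$ and $C'=D_0^\circ$, so $D_0^\circ=D_0$. Thus $D_0$ is a rooted tree in $\mathcal C$, of height at most $d$, that supports $e$.

Suppose a node of $D_0$ has two isomorphic child branches attached with the same orientation. Fold one onto the other, keeping the branch that contains $\tilde e$ if either does. The result is an image of $D_0$, so it belongs to $\mathcal C$. It is also a subtree containing $\tilde e$, so it still supports $e$. Repeat until no such fold is possible.

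By induction on $d$, there are only finitely many rooted trees of height at most $d$ that admit no such fold. Let $\mathcal H$ consist of those that belong to $\mathcal C$. Then $\mathcal H$ supports every proper edge of every member of $\mathcal C$. It contains a tree with an edge, so it supports every loop. Hence $\Gamma=\mathrm{Log}\,\mathcal H$. $\square$

**Theorem 5.7.** *Given a finite set of rules defining a basic logic, one can decide whether the logic has modal reduction axioms, and compute them if it does.*

*Proof.* First compare $\Gamma$ with $L_2,\dots,L_7$. It remains to decide whether $\Gamma$ is the logic of a finite set of trees, and to find such a set.

Call a pair $(H,e)$ *minimal* if $H$ is a tree in $\mathcal C$, $e$ is an edge of $H$, and no proper subtree containing $e$ belongs to $\mathcal C$.

Suppose $\Gamma=\mathrm{Log}\,\mathcal H_0$ for a finite set $\mathcal H_0$ of trees. If $(H,e)$ is minimal, an image of a member of $\mathcal H_0$ through $e$ is a subtree in $\mathcal C$, so it is all of $H$. Hence there are finitely many minimal pairs. Each edge of each member of $\mathcal H_0$ lies in a subtree that is minimal for it. So the trees occurring in minimal pairs also generate $\Gamma$.

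Membership in $\mathcal C$ is expressed by a monadic second-order sentence, since the variables of a rule range over sets of points. The same is therefore true of minimality. One can decide whether such a sentence has finitely many models among finite trees with a marked edge, and list them if so [22, 10].

If there are infinitely many minimal pairs, answer no. Otherwise let $\mathcal H$ be the set of their trees. Since $\mathcal H\subseteq\mathcal C$, it remains to test whether $\mathcal H$ supports every edge of every $R\in\mathcal C$.

Let $\mathcal T$ be the finite set of all subtrees of members of $\mathcal H$, with all choices of root. Say that $T\in\mathcal T$ *maps to* $x$ if some homomorphism sends its root to $x$. Identify points of $R$ to which the same members of $\mathcal T$ map, and let $\pi$ be the quotient map. We claim that if $T$ maps to $\pi x$ in $\pi R$, then $T$ maps to $x$ in $R$.

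Argue by induction on $T$. Consider a child branch of the root, attached, say, by an outgoing edge. That edge is sent to $(\pi x',\pi y')$ for some $x'Ry'$ with $\pi x'=\pi x$. By induction, the tree rooted at the child maps to $y'$. So the branch together with the root, which is a member of $\mathcal T$, maps to $x'$, and therefore to $x$. Combining these maps over all children proves the claim.

Apply the claim to the two halves obtained by removing an edge from a member of $\mathcal H$. It shows that an unsupported edge of $R$ has an unsupported image in $\pi R$. Since $\pi R\in\mathcal C$, it suffices to test frames with at most $2^{|\mathcal T|}$ points. If the test succeeds, Proposition 5.2 supplies the axioms. $\square$

## 6 Applications

We first obtain the dynamic extension of the modal language for every logic in our classification.

**Corollary 6.1.** *If a basic logic $\Gamma$ has modal reduction axioms, then validity of dynamic terms on $\Gamma$-algebras is decidable.*

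*Proof.* Reduce the given term to a static term $\psi$. Suppose $\psi$ fails at a point of the dual $(X,R)$ of a $\Gamma$-algebra. Identify points that satisfy the same subterms of $\psi$, and take the image of $R$. This is the smallest filtration, so $\psi$ still fails in it.

By Theorem 5.6, $\Gamma=\mathrm{Log}\,\mathcal H$ for a finite set $\mathcal H$ of frames. By Lemma 5.1, $\mathcal H$ supports every edge of $R$, and hence every edge of its image. So it suffices to check the members of $\mathcal C$ with at most $2^{|\psi|}$ points. $\square$

**Example 6.2.** A modal characterization of the output operator does not guarantee reduction axioms. The rule (T) corresponds to $\Diamond a\le\Diamond\Diamond a$, and its frames are the dense relations [13, Propositions 3.7 and 4.4]. These include both $G_2$ and $G_3$, which is true of none of $L_2,\dots,L_8$. No tree with an edge is dense. Hence $L_1+(\mathrm T)$ has no modal reduction axioms. By Theorem 4.4, it also lacks interpolation and a model completion.

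**Example 6.3.** Let $P_n$ be the directed path with $n$ edges. The logics $\mathrm{Log}\{P_n\}$ are pairwise distinct, since $P_m$ has no homomorphism to $P_n$ for $m>n$. All have modal reduction axioms, and for $n\ge2$ none has interpolation. For instance, $\mathrm{Log}\{P_2\}$ is obtained from $L_1$ by adding
$$\top\prec b,\ \ c\prec\bot\ \Rightarrow\ \neg b\prec\neg c,$$
which says that no edge runs from a source to a sink.

Our last application concerns AGM contraction of norms, studied in [7] and also mentioned in [13]. Say that $\Gamma$ *admits contraction* if, for every closed set $K$ of norms and every $n\in K\setminus Cn(\varnothing)$, there is a closed $K'\subseteq K$ with $n\notin K'$ and $Cn(K'\cup\{n\})=K$. These are the postulates of inclusion, success and recovery.

**Proposition 6.4.** *Exactly three consistent basic logics have the deduction theorem and admit contraction, namely $L_1$, $L_5$ and $L_7$.*

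*Proof.* By Theorem 4.4, only $L_1,\dots,L_7$ need be considered. A closed set $K$ corresponds to a closed relation $R$ on the space of valuations. A norm $n\in K$ corresponds to a box $\beta$ that $R$ avoids.

If $n\notin Cn(\varnothing)$, some image of $G_i$ sends $01$ into $\beta$. Adding this image to $R$ gives a closed $K'\subseteq K$ with $n\notin K'$. For $i=1,5,7$, promulgating $n$ removes exactly the added edges, by Lemma 5.1. So recovery holds.

For $i=2,3,4,6$, let $K$ be the set of all norms, so that $R$ is empty. Let $n=(p,p)$ for a variable $p$; this norm is not derivable. If $n\notin K'$, the relation of $K'$ has an edge, and hence a loop. Loops survive the promulgation of $(p,p)$, so recovery fails. $\square$

## 7 Conclusions

We have determined which input/output logics on Boolean subordination algebras can express promulgation in their own modal language, and which have Maehara interpolation. Both properties are decidable from a finite set of rules. The first holds for a countably infinite family described by trees, together with six exceptions. The second holds for exactly eight logics, all axiomatized by combinations of (CT), (WD), (S6), (ID) and inconsistency.

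Three questions remain. First, without (OR) or $(\bot)$, Theorem 3.3 shows that the logics with interpolation form a finite list, but we have not determined that list. Second, our proofs use Boolean complements and retractions, so the distributive and intuitionistic bases allowed by [13] require new arguments. Third, Theorem 5.6 concerns the language of $\Diamond$ and $\blacksquare$. A universal modality or fixed point operators would pose a different classification problem.
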